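# Two Virtual Helping Agents Are Necessary and Sufficient for Optimal Gaussian Thompson Sampling on Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with virtual helping agents draws $N$ samples from the Gaussian posterior of each arm and ranks the arms by a fixed function of these samples, called the combiner. We ask how small the best combiner can make the regret when rewards lie in $[0,1]$. With one helper ($N=2$), the plain average has the smallest leading regret constant among all consistent measurable combiners, on every instance. With two helpers ($N=3$), an explicit combiner attains the Lai–Robbins bound on Bernoulli bandits, although the posterior is misspecified. One helper cannot achieve this even with a rule that knows the time, randomizes, and processes the arms jointly. Finally, we consider combiners that return nearly $y$ whenever all samples are near $y$. Such a combiner can be optimal on an interval of means exactly when $N$ is at least the largest Bernoulli Fisher information on that interval.

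**Impact Statement.** A posterior sampler is sometimes a fixed component whose likelihood does not match the data. These results determine, for a standard mismatch, how many calls per round are needed to remove its asymptotic cost. They also identify when averaging the calls cannot be improved.

## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown mean rewards and pays for each play of an inferior arm. For Bernoulli rewards, Lai and Robbins [2] showed that an arm with gap $\Delta_i=\mu_1-\mu_i$ must contribute about $\Delta_i\ln T/d(\mu_i,\mu_1)$ to the regret, where $d$ is the Bernoulli divergence. This constant is attained by Thompson sampling (TS) with Beta priors [3]–[5], KL-UCB [6], ExpTS [7] and KL Maillard sampling [8]. Each of them applies the Bernoulli likelihood or divergence to the exact play counts and empirical means.

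TS with Gaussian priors is also used for bounded rewards [5], with a larger coefficient of $\ln T$. Hu et al. [9] prove a finite-time coefficient $1270/\Delta_i$, and Han [10] obtains the limit $2/\Delta_i$ in probability. Methods tuned to the sub-Gaussian parameter of $[0,1]$ reach $1/(2\Delta_i)$ [11], which can still exceed the Lai–Robbins constant by an arbitrarily large factor.

Pant, Hegde and Srinivas [1] introduced TS with virtual helping agents (TS-VHA). It keeps the posterior, lets $N-1$ helpers draw extra samples, and merges the $N$ samples of each arm with a combiner. They propose three combiners, $\mathsf{C1}$–$\mathsf{C3}$, and bound the regret of the two linear ones for Gaussian priors and rewards in $[0,1]$. For the average $\mathsf{C1}$, their bound is logarithmic if $N<4$ and polynomial otherwise.

In this paper we optimize over the combiner. *Can helpers repair the wrong posterior, and how many does it take?* There is reason to doubt that a fixed number can. The Lai–Robbins constant requires control of each play count within a factor $1+o(1)$, while $N$ samples reveal the count only up to a random constant factor. We show that exactly two helpers are needed.

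Other work studies related questions. Simchowitz et al. [12] bound the sensitivity of multi-sample rules to a wrong prior. Phan et al. [13] and Huang et al. [14] treat approximate posteriors whose divergence from the exact one is bounded. Gore and Kalyanakrishnan [15] prove limits for indices that are recomputed only when their arm is played. To our knowledge, the optimal regret obtainable from a fixed number of Gaussian posterior samples has not been determined before.

Section II gives the model and Section III constructs two new combiners. Section IV states and proves the results, and Section V concludes. The longer lemmas are proved in the appendices.

## II. The Stochastic Multi-armed Bandit Problem

An *instance* has $K\ge2$ independent arms with i.i.d. rewards in $[0,1]$, means $\mu_i\in(0,1)$, and a unique best arm, which we call arm 1. The arm played in round $t$ is $i(t)$, the history through round $t$ is $\mathcal F_t$, and
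$$R(T)=\sum_{t\le T}\Delta_{i(t)}.$$
We allow real $T$. Write
$$d(m,y)=m\ln\frac my+(1-m)\ln\frac{1-m}{1-y},\qquad d^+(m,y)=d(m,y)\,\mathbb I\{m<y\}.$$

A policy is *consistent* if $\mathbb E[R(T)]=o(T^\alpha)$ for all $\alpha>0$ on every two-armed Bernoulli instance. It is *asymptotically optimal* if, on every Bernoulli instance,
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\le\sum_{i\ge2}\frac{\Delta_i}{d(\mu_i,\mu_1)}.\tag{1}$$

### A. TS-VHA using Gaussian Priors

We use the algorithm of [1]. Let $n_i(t)$ be one plus the number of plays of arm $i$ before time $t$. Let $m_{i,n}$ be the sum of its first $n-1$ rewards divided by $n$, and put $\hat\mu_i(t)=m_{i,n_i(t)}$. Let $\mathbf 1$ be the all-ones vector and
$$Q_{m,n}=\mathcal N(m\mathbf 1,\ I_N/n).$$
A *combiner* is a Borel function $f:\mathbb R^N\to\mathbb R$. Round $t$ has three steps.

1. **Sample.** Draw $\mathbf X_i(t)\sim Q_{\hat\mu_i(t),n_i(t)}$, independently across arms.
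2. **Combine.** Set $\theta_i(t)=f(\mathbf X_i(t))$.
3. **Play.** Choose a maximizer of $\theta_i(t)$, breaking ties uniformly, and update that arm.

A combiner is *unanimous* if $f(\mathbf x)\to y$ as $\mathbf x\to y\mathbf 1$, for every $y\in(0,1)$. Examples are the median, the maximum, and all linear combiners whose weights sum to one.

## III. Two New Combiners

Let $a$ be the average of the coordinates of $\mathbf x$, and let $q=\frac12|\mathbf x-a\mathbf 1|^2$ measure the agents' disagreement. For every real $m$,
$$\tfrac12|\mathbf x-m\mathbf 1|^2=\tfrac N2(a-m)^2+q.\tag{2}$$

### A. Combiner $\mathsf{C4}$: Rewarding Agreement

Let $N=3$. The residual $\mathbf x-a\mathbf 1$ lies in a fixed plane. Denote its polar angle by $2\pi\omega$, with $\omega\in(0,1]$. Put
$$\ell=\max\Big\{0,\ln\frac1{\omega q}\Big\},\qquad a_+=\max\{a,0\},\qquad w(y)=-\ln(1-y).$$
Combiner $\mathsf{C4}$ is
$$f_4(\mathbf x)=\ell+\min\Big\{\ell^{3/4},\ \inf_{a_+<s<1}\Big[\sqrt\ell\,w(s)+\frac{q\,\ell}{d(a_+,s)}\Big]\Big\},\tag{3}$$
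with $\inf\emptyset=\infty$ and $f_4=0$ on the null set $\{q=0\}$.

The intuition is as follows. After $t$ rounds, the samples of the best arm lie within about $t^{-1/2}$ of the diagonal. A unit length of this tube has volume of order $t^{-(N-1)/2}$. Three is the first $N$ for which this is as small as $1/t$, so that a rarely played arm can hardly imitate such agreement. The term $\ell$, which is about $\ln t$ for the best arm, then serves as a clock. The smaller second term compares KL upper confidence bounds at the level set by that clock.

### B. Combiner $\mathsf{C5}$: Preserving Unanimity

For any $N$, let $\psi(s)=\min\{N,1/(s(1-s))\}$ on $(0,1)$ and $\psi(s)=N$ elsewhere. For real $m,y$, define
$$d_N(m,y)=\int_m^y(s-m)\psi(s)\,ds.$$
For $0\le m\le y<1$ we have $d_N\le d$, with equality if $s(1-s)\ge1/N$ on $[m,y]$.

Let $U(m,\rho)$ be the solution $y\ge m$ of $\sqrt{2d_N(m,y)}=\rho$. Combiner $\mathsf{C5}$ is
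$$f_5(\mathbf x)=\inf_{m\in\mathbb R}U\big(m,|\mathbf x-m\mathbf 1|\big).\tag{4}$$
Inverting a divergence at a random level is the idea of ExpTS [7]. The infimum removes the need to know the empirical mean. If $N\le4$, then $U(m,\rho)=m+\rho/\sqrt N$, and (2) gives $f_5=a$. Thus $\mathsf{C5}$ coincides with $\mathsf{C1}$ for $N\le4$.

## IV. Regret Analysis

**Theorem 1.** *With $N=3$, combiner $\mathsf{C4}$ satisfies (1) on every instance. In particular, it is asymptotically optimal.*

**Theorem 2.** *Let $f$ be a consistent combiner. If $N\le2$, or if $f$ is unanimous, then on every instance*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\ge\sum_{i\ge2}\frac2{N\Delta_i}.$$

**Theorem 3.** *For every $N$, combiner $\mathsf{C5}$ is unanimous and Lipschitz, and on every instance*
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\le\sum_{i\ge2}\frac{\Delta_i}{d_N(\mu_i,\mu_1)}.$$

**Theorem 4.** *Let $N\le2$ and $K=2$. No policy that plays the second arm with probability $\pi_t(\mathbf X_1(t),\mathbf X_2(t))$, for arbitrary Borel functions $\pi_t$, is asymptotically optimal. Here either arm may be the best one.*

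**Corollary 1.**

1. *An asymptotically optimal combiner exists if and only if $N\ge3$.*
2. *For $N\le2$, the average has the smallest leading constant among consistent combiners on every instance, namely $\sum_{i\ge2}2/(N\Delta_i)$.*
3. *Let $J\subseteq(0,1)$ be a nonempty open interval. A consistent unanimous combiner satisfying (1) on all Bernoulli instances with means in $J$ exists if and only if*
$$N\ge\sup_{s\in J}\frac1{s(1-s)}.$$

*Proof.* Part 1 follows from Theorems 1 and 4, since extra samples can be ignored. Part 2 follows from Theorems 2 and 3. Theorem 3 gives sufficiency in part 3. For necessity, Theorem 2 forces $d(m,y)\le N(y-m)^2/2$ for all $m<y$ in $J$. Divide by $(y-m)^2/2$ and let $y\downarrow m$. ∎

For example, on means $(0.02,0.01)$ the best coefficient of $\ln T$ is $200$ without helpers, $100$ with one, and about $3.2$ with two. A unanimous combiner needs $102$ agents to be optimal on $J=(0.01,0.99)$.

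Below, positive constants $c$ may depend on the instance and on fixed thresholds, but not on $m,n,t,T$.

### A. Proof of Theorem 1

**Definition 1.** Let $V_t(y)=\ln t+w(y)\sqrt{\ln t}$.

**Lemma 1.** *Fix $0<x<z<y<1$. There is $c>0$ such that, with $\Lambda_t=e^{c\sqrt{\ln t}}$, the following hold for all large $t$, uniformly in $m\in[0,1]$ and $n\ge1$.*

- *(a) $Q_{m,n}(f_4>\ln t)\le n/\sqrt t$.*
- *(b) If $m\le x$ and $n\,d(x,z)\ge\ln t$, then $Q_{m,n}(f_4>V_t(y))\le n/(t\Lambda_t)$.*
- *(c) If $n\,d^+(m,y)\le\ln t$, then $Q_{m,n}(f_4>V_t(z))\ge c\min\{1,n\Lambda_t/t\}$.*
- *(d) If $m\ge y$, then $Q_{m,n}(f_4\le V_t(z))\le e^{-cn}+e^{-n\Lambda_t/t}$.*

The proof is in Appendix B.

Fix $i\ne1$ and thresholds $\mu_i<x<z<y<\mu_1$, and put $L=\ln T/d(x,z)$. If arm $i$ is played and $\theta_1(t)>V_t(y)$, then $\theta_i(t)>V_t(y)$ too. Hence $\mathbb E[n_i(T+1)]-1$ is at most the sum of
$$\sum_{t\le T}\Pr\big(\theta_1(t)\le V_t(y)\big),\tag{A}$$
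$$\sum_{t\le T}\Pr\big(i(t)=i,\ \{\hat\mu_i(t)>x\text{ or }n_i(t)<L\}\big),\tag{B}$$
$$\sum_{t\le T}\Pr\big(\hat\mu_i(t)\le x,\ n_i(t)\ge L,\ \theta_i(t)>V_t(y)\big).\tag{C}$$

### B. Term (A)

**Lemma 2.** *Under $\mathsf{C4}$, for every $z\in(0,\mu_1)$, $\sum_{t\ge1}\Pr(\theta_1(t)\le V_t(z))<\infty$.*

The proof is in Appendix C.

### C. Term (B)

**Lemma 3.** *For any combiner and any $L\ge0$, term (B) is at most $L+1/d(x,\mu_i)$.*

*Proof.* Each value of $n_i(t)$ occurs in at most one play of arm $i$. So (B) is at most $L+\sum_n\Pr(m_{i,n}>x)$. Apply Inequality 1 of Appendix A. ∎

### D. Term (C)

**Lemma 4.** *For every $\epsilon>0$ there is $t_0$ such that term (C) is at most $t_0+\epsilon\,\mathbb E[n_i(T+1)]$ for all $T$.*

*Proof.* For large $t\le T$, Lemma 1(b) bounds the $t$-th summand by $\mathbb E[n_i(T+1)]/(t\Lambda_t)$. The series $\sum_t1/(t\Lambda_t)$ converges because $\int_0^\infty e^{-c\sqrt v}\,dv<\infty$. Choose $t_0$ so that its tail is at most $\epsilon$. ∎

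Lemmas 2–4 give $(1-\epsilon)\mathbb E[n_i(T+1)]\le\ln T/d(x,z)+O(1)$. Divide by $\ln T$ and let $T\to\infty$. Then let $\epsilon\downarrow0$, $x\downarrow\mu_i$ and $z\uparrow\mu_1$. This proves Theorem 1. ∎

### E. Proof of Theorem 2

**Definition 2.** For real $T\ge1$, let
$$M(y,T)=\min\{v:Q_{y,T}(f\le v)\ge\tfrac12\},\qquad B(y,T)=\{\mathbf x:f(\mathbf x)\ge M(y,T)\}.$$
The median $M$ is Borel in $y$, and $Q_{y,T}(B(y,T))\ge\frac12$. Let $S(y,r)$ be the Euclidean ball of radius $r$ about $y\mathbf 1$.

**Definition 3.** Given $C>0$, a round $t\in(T/2,T]$ is *settled* if $n_1(t)\ge T/4$ and $|\hat\mu_1(t)-\mu_1|\le C/\sqrt T$.

Suppose that $\mathbb E[R(T)]=o(T)$ along a sequence of horizons. Markov's inequality for the suboptimal plays and Kolmogorov's maximal inequality for the rewards of arm 1 give, along this sequence,
$$\Pr(\text{all rounds in }(T/2,T]\text{ are settled})\ge1-4/C^2-o(1).\tag{5}$$
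In a settled round, the conditional density of $\mathbf X_1(t)$ on $S(\mu_1,2\sqrt{N/T})$ is at least
$$(T/8\pi)^{N/2}e^{-N(2+C)^2/2}.\tag{6}$$

**Lemma 5.** *Let $T\to\infty$ along a sequence on which $\mathbb E[R(T)]=o(T)$. Fix $i\ne1$, and let $b_T\ge1$ and $p_T>0$ satisfy $Tp_T/b_T\to\infty$. Suppose that, with probability tending to one,*
$$Q_{m_{i,n},n}\big(B(\mu_1,T)\big)\ge p_T\quad\text{for all }n\le b_T.$$
*Then $\Pr(n_i(T)\le b_T)\to0$.*

*Proof.* Fix $C$ and write $M=M(\mu_1,T)$. The ball in (6) has $Q_{\mu_1,T}$-mass at least $3/4$, so its intersection with $\{f\le M\}$ has mass at least $1/4$. The density of $Q_{\mu_1,T}$ is at most $T^{N/2}$. By (6), there is therefore $c>0$ such that $\Pr(\theta_1(t)\le M\mid\mathcal F_{t-1})\ge2c$ in settled rounds.

Let $A_t\in\mathcal F_{t-1}$ be the event that round $t$ is settled and
$$\Pr(i(t)\ne1\mid\mathcal F_{t-1})\le c,\qquad n_i(t)\le b_T,\qquad\Pr(\theta_i(t)\ge M\mid\mathcal F_{t-1})\ge p_T.$$
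On $A_t$,
$$\Pr\Big(\max_{j\ne i}\theta_j(t)\le M\,\Big|\,\mathcal F_{t-1}\Big)\ge\Pr\big(\theta_1(t)\le M,\ i(t)=1\mid\mathcal F_{t-1}\big)\ge c.$$
By independence across arms, arm $i$ is then played with conditional probability at least $cp_T/K$. At most $b_T$ such plays occur, so
$$\sum_{T/2<t\le T}\Pr(A_t)\le\frac{Kb_T}{cp_T}=o(T).$$
The expected number of rounds with $\Pr(i(t)\ne1\mid\mathcal F_{t-1})>c$ is $O(\mathbb E[R(T)])=o(T)$. Averaging over $t$ and using (5), we obtain $\limsup\Pr(n_i(T)\le b_T)\le4/C^2$. Let $C\to\infty$. ∎

The next lemma is the main step. It shows that, in dimension at most two, consistency alone prevents the best arm from being hard to outscore.

**Lemma 6.** *Under the assumptions of Theorem 2, for all $\mu\in(0,1)$ and $\epsilon>0$, and all large $T$,*
$$\operatorname{vol}\big(B(\mu,T)\cap S(\mu,\epsilon)\big)\ge T^{-\epsilon}.$$

The proof is in Appendix D.

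To prove Theorem 2, pass to a sequence attaining the lower limit, which we may assume finite. Fix $i\ne1$ and $0<\kappa<2/(N\Delta_i^2)$. Choose $\epsilon>0$ with
$$\epsilon+\beta<1,\qquad\text{where }\beta=\tfrac\kappa2\big(\sqrt N(\Delta_i+\epsilon)+\epsilon\big)^2.$$
With probability tending to one, $|m_{i,n}-\mu_i|\le\epsilon$ for all $n\ge\sqrt{\ln T}$. On this event, the density of $Q_{m_{i,n},n}$ on $S(\mu_1,\epsilon)$ is at least $(2\pi)^{-N/2}T^{-\beta}$ for $\sqrt{\ln T}\le n\le\kappa\ln T$. For smaller $n$ it is at least $e^{-O(\sqrt{\ln T})}$, which is eventually larger.

By Lemma 6, Lemma 5 applies with $b_T=\kappa\ln T$ and $p_T=(2\pi)^{-N/2}T^{-\beta-\epsilon}$. Thus $\Pr(n_i(T)>\kappa\ln T)\to1$. Let $\kappa\uparrow2/(N\Delta_i^2)$ and sum over the arms with weights $\Delta_i$. ∎

### F. Proof of Theorem 3

Since $1\le\psi\le N$, for $y>m$ we have
$$\sqrt{2d_N(m,y)}\le\sqrt N(y-m),\qquad\partial_y\sqrt{2d_N(m,y)}\ge1/\sqrt N.$$
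The first bound and (2) give $f_5\ge a$. The second shows that $U(m,\cdot)$, and hence $f_5$, is $\sqrt N$-Lipschitz. As $f_5(y\mathbf 1)=y$, the combiner is unanimous.

**Lemma 7.** *Fix $0<y<y'<1$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all $n\ge1$,*
$$Q_{m,n}(f_5>y)\le\epsilon^{-N/2}e^{-(1-\epsilon)n\,d_N(m,y)}\qquad(0\le m\le y),\tag{7}$$
$$Q_{m,n}(f_5>y)\ge c\,e^{-n(d(m,y')+\epsilon)}\qquad(0\le m\le y').\tag{8}$$

*Proof.* If $f_5(\mathbf X)>y$, then $\frac12|\mathbf X-m\mathbf 1|^2>d_N(m,y)$. Since $n|\mathbf X-m\mathbf 1|^2\sim\chi_N^2$, the exponential Markov inequality gives (7).

For (8) we use the standard fact that a semiconcave function lies below its tangent parabolas. The function $u\mapsto d_N(u,y')$ is nonnegative and has second derivative $\psi(u)\le N$. Let $P$ be the parabola with $P''=N$ tangent to it at $m$. Then $P\ge d_N(\cdot,y')\ge0$, so
$$P(u)=\tfrac N2(u-a_0)^2+q_0\quad\text{with }q_0\ge0,$$
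and $q_0=0$ if $N=1$. By (2), some $\mathbf x_0$ satisfies $\frac12|\mathbf x_0-u\mathbf 1|^2=P(u)$ for all $u$. Consequently
$$f_5(\mathbf x_0)\ge y',\qquad\tfrac12|\mathbf x_0-m\mathbf 1|^2=d_N(m,y')\le d(m,y')\le d(0,y').$$
On a ball about $\mathbf x_0$ whose radius does not depend on $m$, we therefore have $f_5>y$ and $\frac12|\mathbf x-m\mathbf 1|^2\le d(m,y')+\epsilon$. Integrate the Gaussian density over this ball. ∎

Fix $\mu_i<x<y<y'<\mu_1$ and $0<\epsilon<\min\{1,d(y',\mu_1)/2\}$. Lemma 3 with $L=\ln T/((1-\epsilon)d_N(x,y))$, together with (7), bounds the expected number of plays of arm $i$ with $\theta_i(t)>y$ by $L+O(1)$.

For the other plays we use the argument of Agrawal and Goyal [5]. Put $p_n=Q_{m_{1,n},n}(f_5>y)$. Given $\mathcal F_{t-1}$, let $n=n_1(t)$ and let $\sigma$ be the probability that all suboptimal scores are at most $y$. A play of arm $i$ with $\theta_i(t)\le y$ has probability at most $(1-p_n)\sigma$, while a play of arm 1 has probability at least $p_n\sigma$. Hence
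$$\sum_t\Pr(i(t)=i,\ \theta_i(t)\le y)\le\sum_{n\ge1}\mathbb E[1/p_n-1].\tag{9}$$

If $m_{1,n}\ge y'$, then $f_5\ge a$ gives $1/p_n-1\le2e^{-n(y'-y)^2/2}$. Otherwise, (8) and Inequality 2 give $1/p_n\le c^{-1}e^{H_n-n\epsilon}$, where $H_n=n\,d^+(m_{1,n},\mu_1)$. Since $H_n\le n\,d(0,\mu_1)$, integrating the tail bound of Inequality 1 gives
$$\mathbb E[e^{H_n}]\le1+n\,d(0,\mu_1)/(1-\mu_1).$$
So (9) is finite. Letting $\epsilon\downarrow0$, $x\downarrow\mu_i$ and $y\uparrow\mu_1$ proves the theorem. ∎

### G. Proof of Theorem 4

Suppose that such a policy is asymptotically optimal. Fix $0<\mu<y_0<1$. By Inequality 2, we can choose $\kappa,\epsilon,\delta>0$ with $y_0+\epsilon<1$ and
$$\kappa\,d(\mu,y_0)>1,\qquad\kappa(y_0-\mu+3\epsilon)^2=\tfrac12-\delta.$$
Let $Y$ be uniform on $[y_0,y_0+\epsilon]$, and let $\mathbf W$ be independent and uniform on the unit ball. Put $\mathbf Z=Y\mathbf 1+\mathbf W/\sqrt T$ and let $\mathbf Z'$ be an independent copy. The density of $\mathbf Z'$ is $O(T^{(N-1)/2})=O(\sqrt T)$.

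The pair $(\mathbf Z,\mathbf Z')$ is exchangeable. After swapping the arm labels if necessary, infinitely many even $T$ therefore satisfy
$$\sum_{T/2<t\le T}\mathbb E[g_t(Y)]\ge T/4,\qquad g_t(Y)=\mathbb E[\pi_t(\mathbf Z,\mathbf Z')\mid Y]\in[0,1].$$

Run the policy on the Bernoulli instance with means $(Y,\mu)$. Given $Y$, Inequality 4 and the bound (1) on the mean imply that $n_2(T)/\ln T\to1/d(\mu,Y)<\kappa$ in probability. Let $A_t$ be the event that:

- round $t$ is settled, with $C=5$;
- $n_2(t)\le\kappa\ln T$;
- either $n_2(t)\le\sqrt{\ln T}$ or $|\hat\mu_2(t)-\mu|\le\epsilon$.

By (5) and dominated convergence over $Y$, for large $T$ we have $\Pr(A_t^c)\le1/4$ for every $t\in(T/2,T]$.

On $A_t$, by (6), the density of $\mathbf X_1(t)$ is at least a constant times that of $\mathbf Z$ given $Y$. The density of $\mathbf X_2(t)$ is at least $cT^{\delta-1/2}$ on the support of $\mathbf Z'$, and hence at least $cT^{\delta-1}$ times the density of $\mathbf Z'$. So arm 2 is played with conditional probability at least $cT^{\delta-1}g_t(Y)$. Summing,
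$$\kappa\ln T\ge\sum_{T/2<t\le T}\Pr(i(t)=2,A_t)\ge cT^{\delta-1}(T/4-T/8),$$
which fails for large $T$. ∎

## V. Conclusion

Two helpers remove the entire first-order cost of using a Gaussian posterior for Bernoulli rewards. With one helper, no consistent combiner improves on averaging. Requiring unanimity raises the number of agents from three to the largest Fisher information, which is unbounded on $(0,1)$.

All of these statements are asymptotic. Combiner $\mathsf{C4}$ separates the arms on the scale $\sqrt{\ln t}$, so its lower-order terms may be very large, and we make no claim about moderate horizons. A three-sample combiner with good finite-time regret, and the extension to unbounded reward families, remain open.

## Appendix A. Inequalities Used in the Regret Analysis

**Inequality 1 (Chernoff–Hoeffding [16]).** For an arm with mean $\mu$, write $m_n=m_{i,n}$. Then
$$\Pr(m_n\ge x)\le e^{-nd(x,\mu)}\quad(x\ge\mu),\qquad\Pr(m_n\le x)\le\frac{e^{-nd(x,\mu)}}{1-\mu}\quad(x\le\mu).$$
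The first holds because $m_n$ is at most the average of $n$ rewards. The second follows by optimizing over $\lambda\ge0$ in
$$\mathbb E[e^{-\lambda nm_n}]\le(1-\mu+\mu e^{-\lambda})^{n-1}\le\frac{(1-\mu+\mu e^{-\lambda})^n}{1-\mu}.$$
For $u>0$, these bounds and Pinsker's inequality give
$$\Pr\big(n\,d^+(m_n,\mu)\ge u\big)\le\frac{e^{-u}}{1-\mu},\qquad\Pr\big(n(m_n-\mu)^2\ge u\big)\le\frac{2e^{-2u}}{1-\mu}.$$

**Inequality 2.** For $0\le m<y\le\mu<1$, the identity $d(m,y)=\int_m^y\frac{s-m}{s(1-s)}\,ds$ gives
$$d(m,y)>2(y-m)^2,\qquad d(m,\mu)\ge d(m,y)+d(y,\mu).$$

**Inequality 3.** Consider $h$ rounds, each of which succeeds with conditional probability at least $p$ whenever a predictable condition holds. The probability that the condition holds throughout and fewer than $hp/2$ rounds succeed is at most $e^{-hp/8}$. To see this, count rounds in which the condition fails as successes and compare with a binomial variable.

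**Inequality 4 (Lai–Robbins [2, Theorem 2]).** For a consistent policy on a two-armed Bernoulli instance, and every $\epsilon>0$,
$$\Pr\big(n_2(T)\ge(1-\epsilon)\ln T/d(\mu_2,\mu_1)\big)\to1.$$

## Appendix B. Proof of Lemma 1

Put $v=\ln t$ and $\xi=nq$. Under $Q_{m,n}$, the variables $a\sim\mathcal N(m,1/(3n))$, $\xi\sim\mathrm{Exp}(1)$ and $\omega\sim\mathrm{Unif}(0,1]$ are independent. For $u\ge1$,
$$\Pr(\ell+\xi>u)\le(2+2u)\,ne^{-u},\tag{10}$$
$$\Pr(\ell\ge u)\ge\tfrac12\min\{1,ne^{-u}\},\qquad\Pr(\ell<u)\le\exp(-ne^{-u}).\tag{11}$$
For (10), the event $\xi\notin[e^{-u},u)$ has probability at most $2e^{-u}$. Given $\xi=s$ in this interval, $\ell+\xi>u$ requires $\omega<ne^{s-u}/s$. Integrating against $e^{-s}ds$ gives at most $ne^{-u}(u+\ln u)$. For (11), note that $\ell\ge u$ holds on $\{\xi\le1,\ \omega\le ne^{-u}\}$, and also on $\{q\le e^{-u}\}$.

**Part (a).** Since $f_4\le\ell+\ell^{3/4}$, the event $f_4>v$ implies $\ell>v-v^{3/4}$. By (10), for large $t$,
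$$\Pr(\ell>v-v^{3/4})\le(2+2v)\,ne^{-v+v^{3/4}}\le n/\sqrt t.\tag{12}$$

**Part (b).** Put $z'=(z+y)/2$ and $V=V_t(y)$. Choose $x'\in(x,z)$ with $d(x',z')>d(x,z)$. For large $t$, the hypothesis gives $V\le n\,d(x',z')$. If $a\le x'$ and $\ell\le V$, taking $s=z'$ in (3) gives
$$f_4\le\ell+\xi+\sqrt V\,w(z').$$
Thus, whether or not $\ell\le V$, the event $\{f_4>V,\ a\le x'\}$ implies
$$\ell+\xi>V-\sqrt V\,w(z')=v+(w(y)-w(z'))\sqrt v+O(1).$$
By (10), its probability is at most $n/(2t\Lambda_t)$ when $c$ is small.

By independence and (12), the event $\{f_4>V,\ a>x'\}$ has probability at most
$$e^{-3n(x'-x)^2/2}(2+2v)\,ne^{-v+v^{3/4}}.$$
Since $n\ge v/d(x,z)$, this is also at most $n/(2t\Lambda_t)$ for large $t$.

**Part (d), and part (c) for $m\ge z'$.** Put $b=(w(z')-w(z))/2$. If $a\ge z'$ and $\ell\ge v-b\sqrt v$, then for large $t$,
$$f_4\ge\ell+\min\{\ell^{3/4},\sqrt\ell\,w(z')\}\ge v+(w(z')-b)\sqrt v-O(1)>V_t(z).$$
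If $m\ge y$, then $\Pr(a<z')\le e^{-3n(y-z')^2/2}$, and the second bound in (11) gives (d). If $m\ge z'$, then $\Pr(a\ge z')\ge\frac12$, and the first bound in (11) gives (c).

**Part (c) for $m<z'$.** Here $n\le v/d(z',y)$. On $(m,1)$, the function
$$\rho(s)=s\,d(m,s)\cdot\frac{d(m,s)}{s-m}$$
is increasing, because $d(m,\cdot)$ is increasing, convex and zero at $m$. Put $r=\rho(y)$ and $\kappa=r/d(m,y)$. Both are bounded uniformly in $m\in[0,z')$. We have
$$\frac{\partial}{\partial s}\Big[w(s)+\frac r{d(m,s)}\Big]=\frac{1-r/\rho(s)}{1-s},$$
so the bracket is minimized at $s=y$, where it equals $w(y)+\kappa$.

Let $u=v-(\kappa+b)\sqrt v$, and consider the event
$$a\ge m,\qquad\frac r{\sqrt v}\le q\le\frac r{\sqrt v}+\frac1n,\qquad\omega\le\tfrac12e^{-u}.\tag{13}$$
For large $t$ it implies $q\le2$, so $\ell\ge u$ and $\sqrt\ell\ge u/\sqrt v$. Also $d(a,s)\le d(m,s)$ for $s>a$. The infimum in (3) is therefore at least $(u/\sqrt v)(w(y)+\kappa)$, a quantity below $u^{3/4}$ for large $t$. Hence
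$$f_4\ge u+\frac u{\sqrt v}(w(y)+\kappa)=v+(w(y)-b)\sqrt v-O(1)>V_t(z).$$
By hypothesis, $nr=\kappa\,n\,d(m,y)\le\kappa v$. So (13) has probability at least
$$\tfrac18e^{-nr/\sqrt v-u}\ge\frac{e^{b\sqrt v}}{8t}.$$
Since $n=O(v)$, this exceeds $ne^{b\sqrt v/2}/t$ for large $t$.

Decreasing $c$ weakens each of (b)–(d), so one constant serves for all parts. ∎

## Appendix C. Proof of Lemma 2

As in the analysis of Beta TS in [4], the plan is to show that the best arm is played often. Here its count grows by repeated doubling.

Since $V_t$ is increasing, we may assume $z>\max_{i\ge2}\mu_i$. Choose
$$\max_{i\ge2}\mu_i<x<x'<z<y<\mu_1.$$
We use Lemma 1 for the triples $(x,x',z)$ and $(x,z,y)$, with a common $c$. Let $G_t$ be the event that

1. $n\,d^+(m_{1,n},y)\le\ln t$ for all $n$;
2. $m_{1,n}\ge y$, and $m_{i,n}\le x$ for all $i\ge2$, whenever $n\ge t^{1/4}$.

Put $\delta=d(y,\mu_1)/(2d(0,y))$. For $m<y$, Inequality 2 gives
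$$d(m,\mu_1)\ge(1+\delta)d(m,y)+\tfrac12d(y,\mu_1).$$
By Inequality 1 and a union bound, the first condition fails with probability $O(t^{-1-\delta})$. The second fails with probability $\exp(-\Omega(t^{1/4}))$. Thus $\sum_t\Pr(G_t^c)<\infty$.

Fix a large $t$. Call a round $s\le t$ *good* if the current pair $(\hat\mu_j(s),n_j(s))$ of each arm satisfies the requirements above for that arm. This condition is predictable, and every round is good on $G_t$.

In a good round, a suboptimal arm scores above $V_t(z)$ with probability at most $\max\{t^{-1/4},1/\Lambda_t\}$. This follows from Lemma 1(a) if its count is below $t^{1/4}$, and from Lemma 1(b) otherwise. By Lemma 1(c) and independence across arms, with $c'=c/2$,
$$\Pr(i(s)=1\mid\mathcal F_{s-1})\ge c'\min\{1,n_1(s)\Lambda_t/t\}.\tag{14}$$

Divide the first rounds into $J=\lceil\log_2(t/\Lambda_t)\rceil$ blocks of length $h=\lfloor t/\ln^2t\rfloor$, numbered from zero. They occupy at most $t/4$ rounds. Suppose $n_1\ge2^j$ at the start of block $j$, as holds for $j=0$. Then (14) is at least $p=c'2^j\Lambda_t/t$ in that block, and $hp/2\ge2^j$. By Inequality 3, the probability that all its rounds are good and it ends with $n_1<2^{j+1}$ is at most $\exp(-c'h\Lambda_t/(8t))$.

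After $J$ successful blocks, $n_1\ge t/\Lambda_t$, so the right side of (14) equals $c'$. At least $t/2$ rounds remain before $t$. Applying Inequality 3 once more,
$$\Pr\big(G_t,\ n_1(t)<c't/4\big)\le Je^{-c'h\Lambda_t/(8t)}+e^{-c't/16}=O(t^{-2}),$$
because $\Lambda_t$ exceeds every power of $\ln t$.

Thus $n_1(t)\ge c't/4$ and $\hat\mu_1(t)\ge y$ outside events of summable probability. Given any such history, Lemma 1(d) bounds the probability of $\theta_1(t)\le V_t(z)$ by $e^{-cc't/4}+e^{-c'\Lambda_t/4}=O(t^{-2})$. ∎

## Appendix D. Proof of Lemma 6

If $f$ is unanimous, then $M(\mu,T)\to\mu$. Choose $y\in(\mu,1)$ with $\sqrt N(y-\mu)<\epsilon$. On a small fixed ball about $y\mathbf 1$ we have $f>(\mu+y)/2$. This ball lies in $B(\mu,T)\cap S(\mu,\epsilon)$ for large $T$, which suffices.

Now let $N\le2$ and let $f$ be consistent.

**Step 1: a better arm is rarely outscored near a worse mean.** For $0<y<y'<1$ and all large $T$, we claim that
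$$\operatorname{vol}\big(B(y',T)\cap S(y,T^{-1/10})\big)\le T^{-9/10}.\tag{15}$$
Suppose this fails along a sequence, and consider the Bernoulli instance with means $(y',y)$. Put $\alpha=1/40$. By Inequality 1, with probability $1-O(T^{-\alpha})$ we have $n(m_{2,n}-y)^2\le\alpha\ln T$ for all $n\le T^\alpha$. For these $n$ and $\mathbf x\in S(y,T^{-1/10})$,
$$\tfrac n2|\mathbf x-m_{2,n}\mathbf 1|^2\le n|\mathbf x-y\mathbf 1|^2+Nn(m_{2,n}-y)^2\le1+2\alpha\ln T.$$
Lemma 5 therefore applies with $b_T=T^\alpha$ and $p_T=T^{-9/10-2\alpha}/(2\pi e)$. It gives $\Pr(n_2(T)>T^\alpha)\to1$, contradicting consistency.

**Step 2: comparison at a fixed mean.** The law $Q_{y,\sqrt T}$ has density at most $\sqrt T$ and puts mass $o(1)$ outside $S(y,T^{-1/10})$. By (15), $Q_{y,\sqrt T}(B(y',T))\to0$. By the definition of the median,
$$M(y,\sqrt T)<M(y',T)\quad\text{for all large }T.\tag{16}$$

**Step 3: a stronger comparison for most means.** For each $y'\in(0,1)$, we claim that
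$$\operatorname{Leb}\{y\in(0,y'):M(y,T^{3/2})\ge M(y',T)\}\to0.\tag{17}$$
Let $E_T$ be the set of $y\in(0,y')$ satisfying (15) at horizon $T$. By Step 1 and dominated convergence, $\operatorname{Leb}((0,y')\setminus E_T)\to0$.

Put $r=T^{-1/10}$. A maximal $r/4$-separated subset $\{y_j\}$ of $E_T$ has at most $5/r$ points. The union $D=\bigcup_jS(y_j,r)$ contains $S(y,r/2)$ for every $y\in E_T$, and (15) gives $\operatorname{vol}(B(y',T)\cap D)\le5T^{-4/5}$.

By (2), the density of $Q_{y,n}$ at any fixed point, integrated over $y\in\mathbb R$, is at most $n^{(N-1)/2}\le\sqrt n$. This is where $N\le2$ is essential. With $n=T^{3/2}$,
$$\int_{E_T}Q_{y,n}(B(y',T))\,dy\le\Pr(\chi_N^2\ge nr^2/4)+5T^{3/4-4/5}\to0.$$
The integrand is at least $1/2$ wherever $M(y,n)\ge M(y',T)$. This proves (17).

**Step 4: chaining the comparisons.** Choose $J$ with $2(2/3)^J<\epsilon$, and put $T_j=T^{2(2/3)^j}$. Then $T_0=T^2$ and $T_{j-1}=T_j^{3/2}$. Fix disjoint intervals $I_0<\dots<I_J$ of positive length in $(\mu,\min\{1,\mu+\epsilon/4\})$. Draw $Y_j$ uniformly from $I_j$, independently.

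By (16), (17) and dominated convergence, with probability tending to one,
$$M(\mu,T)<M(Y_0,T_0)<M(Y_1,T_1)<\dots<M(Y_J,T_J).$$
So for every large $T$, some $y\in I_J$ satisfies $B(y,T_J)\subseteq B(\mu,T)$.

The set $B(y,T_J)\cap S(y,\epsilon/2)$ lies in $S(\mu,\epsilon)$ and has $Q_{y,T_J}$-mass at least $1/4$ for large $T$. The density of $Q_{y,T_J}$ is at most $T_J$. The volume of this set is therefore at least $1/(4T_J)$, which exceeds $T^{-\epsilon}$ for large $T$. ∎
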